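# Sharp rank bounds for Laplace interactions in $N$-body problems in three and higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, up to constant factors, the rank needed to approximate entrywise the Laplace interaction between two boxes of an octree, each holding $N$ quasi-uniformly distributed particles. For a fixed, sufficiently small absolute tolerance, the rank is $\Theta(N^{2/3})$ for face-sharing boxes, $\Theta(N^{1/3}\log^{4/3}N)$ for edge-sharing boxes and $\Theta(\log^3N)$ for vertex-sharing boxes. We also obtain the joint dependence on $N$ and the tolerance, and extend the result to every dimension $d\ge3$. For this kernel, the upper bounds improve those underlying the HODLR3D and HODLR$d$D representations. They hold for every tolerance and for arbitrary targets. The matching lower bounds hold for every quasi-uniform placement of sources and targets, once the tolerance is small enough. They rest on a sampling inequality for harmonic polynomials.

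## 1 Introduction

Fast algorithms for $N$-body problems replace sub-blocks of a dense kernel matrix by matrices of low rank. The Treecode [1], the Fast Multipole Method [2] and standard $\mathcal H$-matrices [3] do so for well-separated boxes. Representations based on weak admissibility [4], such as HODLR [5], also compress interactions between boxes that touch. Their cost is governed by how the rank of these interactions grows with the number $N$ of particles in a box.

Kandappan, Gujjula and Ambikasaran [6] studied this growth for the kernel $1/r$ in three dimensions. For boxes of side $l$, total absolute charge $Q$ and error $\epsilon$ in the potential, they bounded the rank by
$$\mathcal O\Big(R(N)\log^2\frac{S(N)Q}{l\epsilon}\Big).$$
Their pair $(R,S)$ equals $(1,1)$, $(\log N,N^{1/3})$, $(N^{1/3},N^{2/3})$ and $(N^{2/3},N)$ for well-separated, vertex-sharing, edge-sharing and face-sharing boxes, respectively. The HODLR3D representation compresses only the first two kinds.

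Khan, Kandappan and Ambikasaran [7] treated general kernels that are analytic off the diagonal in $d$ dimensions. For boxes sharing a $k$-dimensional face, and entrywise error $\delta$ relative to the largest entry, their bound is $\mathcal O(R\log^{d-k}(R/\delta))$. Here $R=\log N$ for $k=0$ and $R=N^{k/d}$ otherwise. Singh and Ambikasaran [8] gave upper bounds in expectation for random particles, and the recent formats of [9] build on [7]. These are all upper bounds. Lower bounds on separability are known for the high-frequency Helmholtz kernel on continuous domains [10], but we know of no matching lower bounds for the matrices in [6, 7].

The contributions of this article are the following.

- For the Laplace kernel, we lower the exponent of the logarithm to $4/3$ for edge-sharing boxes and to $2/3$ for face-sharing boxes. For face-sharing boxes we also remove $N$ from the logarithm.
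- We prove matching lower bounds for every quasi-uniform configuration at small tolerances. In particular, the $\log^3N$ growth of the largest rank in HODLR3D cannot be avoided at a fixed small absolute tolerance.
- We obtain the corresponding results in all dimensions $d\ge3$.

### 1.1 Main Result

Let $d\ge3$ and $G(x,y)=|x-y|^{2-d}$. Consider the boxes $B_1=[0,l]^d$ and $B_2=B_1+lv$, where $v\in\mathbb Z^d\setminus\{0\}$. They are *well-separated* if $|v|_\infty\ge2$. Otherwise they share a face of some dimension $k\in\{0,\dots,d-1\}$.

Let $N=n^d$, and divide a box into $N$ equal closed cubic *cells*. A family of $N$ points is *quasi-uniform* in the box if it can be labelled so that the $j$th point lies in the $j$th cell. A family *fills* the box if each cell contains at least one of its points. A quasi-uniform family therefore fills its box.

Throughout, the sources $z_1,\dots,z_N$ are quasi-uniform in $B_1$. The targets $w_1,\dots,w_M$ lie in $B_2$, none of them coincides with a source, and $A_{ij}=G(w_i,z_j)$. Let $\tau$ be the least rank of a matrix $\tilde A$ such that
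$$|(Aq)_i-(\tilde Aq)_i|<\epsilon\quad\text{for all } i \text{ and all } q \text{ with } \textstyle\sum_j|q_j|\le Q .$$
Equivalently, $\max_{i,j}|A_{ij}-\tilde A_{ij}|<\epsilon/Q$. This is the quantity bounded in [6].

> **Theorem 1 (Sharp ranks for the Laplace kernel in 3D).** Let $d=3$ and $L=\log\big(e+\frac{S(N)Q}{l\epsilon}\big)$. Define $S(N)$ and $\mathcal R$ as follows.
>
> - Well-separated boxes: $S(N)=1$ and $\mathcal R=\min\{N,\,L^2\}$.
> - Vertex-sharing boxes: $S(N)=N^{1/3}$ and $\mathcal R=L^2\min\{L,\,\log(1+N/L^2)\}$.
> - Edge-sharing boxes: $S(N)=N^{1/6}$ and $\mathcal R=\min\{N,\,N^{1/3}L^{4/3}\}$.
> - Face-sharing boxes: $S(N)=1$ and $\mathcal R=\min\{N,\,N^{2/3}L^{2/3}\}$.
>
> There are absolute constants $c,C,L_0>0$ with the following properties.
>
> (a) For every $\epsilon>0$ and every choice of targets, $\tau\le C\mathcal R$.
>
> (b) If the targets fill $B_2$, $|v|_\infty\le3$ and $L\ge L_0$, then $\tau\ge c\mathcal R$.

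The condition $|v|_\infty\le3$ covers all neighbours and all boxes in an interaction list. Part (b) needs some assumption on the targets, since coincident targets give a matrix of rank one. Theorem 1 is the case $d=3$ of the next result.

> **Theorem 2 (Sharp ranks in $d$ dimensions).** Let $d\ge3$ and $L=\log\big(e+\frac{S(N)Q}{l^{d-2}\epsilon}\big)$, where $S(N)=1$ for well-separated boxes and $S(N)=n^{d-2-k/2}$ for boxes sharing a $k$-dimensional face. Put
> $$\mathcal R=\begin{cases}\min\{N,\,L^{d-1}\}&\text{for well-separated boxes},\\ L^{d-1}\min\{L,\,\log(1+N/L^{d-1})\}&\text{for } k=0,\\ \min\{N,\,N^{k/d}L^{(d-1)(d-k)/d}\}&\text{for } 1\le k\le d-1.\end{cases}$$
> Then statements (a) and (b) of Theorem 1 hold, with $c,C,L_0$ depending only on $d$.

Table 1 compares the bounds in three dimensions. The column for [7] refers to cell-centred grids, where the largest entry of $A$ has order $N^{1/3}/l$.

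**Table 1.** Growth of the rank as $N\to\infty$, with $l\epsilon/Q$ fixed and small.

| Interaction | Bound of [6] | Bound of [7] | Theorem 1 |
|---|---|---|---|
| Vertex | $\mathcal O(\log^3N)$ | $\mathcal O(\log^4N)$ | $\Theta(\log^3N)$ |
| Edge | $\mathcal O(N^{1/3}\log^2N)$ | $\mathcal O(N^{1/3}\log^2N)$ | $\Theta(N^{1/3}\log^{4/3}N)$ |
| Face | $\mathcal O(N^{2/3}\log^2N)$ | $\mathcal O(N^{2/3}\log N)$ | $\Theta(N^{2/3})$ |

For the relative tolerance $\delta$ of [7], the same grids give $L\le\log(e+C/\delta)$. The vertex-sharing rank is then $\mathcal O(\log^d(e+1/\delta))$, independently of $N$. The upper bound for well-separated boxes is the classical multipole estimate.

### 1.2 Outline of the article

Section 2 fixes the scaling and collects standard tools. Section 3 proves the upper bounds. Section 4 proves the sampling inequality and deduces the lower bounds. Section 5 gives consequences for singular values and for the HODLR and HODLR3D representations.

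## 2 Preliminaries

### 2.1 Notation and scaling

The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences. Numbered constants also depend only on $d$, but stay fixed. We write $a\asymp b$ if $cb\le a\le Cb$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are its spectral and Frobenius norms. We use Schur's test: the spectral norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum.

In Sections 3 and 4 we rescale so that the cells have side $1$. Then $B_1=[0,n]^d$ and the entrywise tolerance becomes $\eta=(l/n)^{d-2}\epsilon/Q$. Hence
$$L=\log\Big(e+\frac1{\eta n^{d-2}}\Big)\ \text{ for well-separated boxes},\qquad L=\log\Big(e+\frac1{\eta n^{k/2}}\Big)\ \text{ for neighbours}.\tag{1}$$
For neighbours, by symmetry, we take $B_2=[0,n]^k\times[-n,0]^{d-k}$. In all cases $L\ge1$ and $\mathcal R\le N$, and $\mathcal R\asymp N$ when $L^{d-1}\ge N$.

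### 2.2 Multipole expansions

We use the following standard facts on spherical harmonics [11]. Let $\omega$ be the normalised measure on the unit sphere $\mathbb S$. The real homogeneous harmonic polynomials of degree $\ell$ have a basis $Y_{\ell,1},\dots,Y_{\ell,a_\ell}$ with $a_\ell\asymp(\ell+1)^{d-2}$. Together these bases form an orthonormal basis of $L^2(\omega)$. They satisfy
$$\sum_mY_{\ell,m}(x)^2=a_\ell|x|^{2\ell},\tag{2}$$
$$G(x,y)=\sum_{\ell\ge0}\frac{d-2}{2\ell+d-2}\sum_m\frac{Y_{\ell,m}(x)Y_{\ell,m}(y)}{|x|^{2\ell+d-2}}\qquad(|y|<|x|).\tag{3}$$
Let $\mathcal H_p$ be the space of harmonic polynomials of degree less than $p$. It is invariant under translations, rotations and dilations, and has dimension $D_p\asymp p^{d-1}$.

**Lemma 1 (Truncation).** *Let $u$ be harmonic near the closed ball with centre $o$ and radius $\varrho$, with $|u|\le1$ on this ball. Let $T_pu\in\mathcal H_p$ be its Taylor polynomial at $o$ of degree less than $p$. If $|y-o|\le r\le\varrho/4$, then $|u(y)-T_pu(y)|\le C(2r/\varrho)^p$.*

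*Proof.* Take $o=0$ and $\varrho=1$. The homogeneous part of $u$ of degree $\ell$ is $\sum_m\langle u,Y_{\ell,m}\rangle_{L^2(\omega)}Y_{\ell,m}$. By (2) and the Cauchy–Schwarz inequality, its modulus at $y$ is at most $\sqrt{a_\ell}\,r^\ell\le C(2r)^\ell$. Sum over $\ell\ge p$. ∎

Apply this to $G(x,\cdot)$ with $\varrho=|x-o|/2$. The Taylor polynomial $G^o_p(x,\cdot)\in\mathcal H_p$ satisfies
$$|G(x,y)-G_p^o(x,y)|\le C|x-o|^{2-d}\Big(\frac{4r}{|x-o|}\Big)^p\qquad\text{if } |y-o|\le r\le\frac{|x-o|}8.\tag{4}$$
Every matrix generated by the kernel $G_p^o$ has rank at most $D_p$.

### 2.3 A low-rank substitute for the identity

The next construction is well known; see DeVore [12] and also Alon [13].

**Lemma 2.** *For $1\le k\le d-1$ there is $W\in\mathbb R^{N\times N}$ of rank at most $4n^k$ such that every entry of $I-W$ has modulus at most $2d\,n^{-k/2}$.*

*Proof.* By Bertrand's postulate there is a prime $\kappa\in[n^{k/2},2n^{k/2}]$. Since $\kappa^{2d}\ge N$, there are $N$ distinct polynomials of degree less than $2d$ over $\mathbb F_\kappa$. Take the indicator vectors of their graphs in $\mathbb F_\kappa^2$, divide them by $\sqrt\kappa$, and let $W$ be their Gram matrix. It has unit diagonal and rank at most $\kappa^2$. Two of the graphs share fewer than $2d$ points, which bounds the other entries. ∎

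## 3 Rank growth of different interactions: upper bounds

As in [6, 7], we subdivide $B_1$ dyadically towards the shared face. Three further steps give the sharp bound.

1. We stop subdividing when a piece holds about as many particles as its expansion has terms. A comparison of these two numbers also appears in [8].
2. We let the order of the expansion grow with the size of the piece, as in variable-order panel clustering [14]. This controls the row sums of the error.
3. We approximate the error itself using Lemma 2. Dimension reduction of this kind is familiar from the theory of widths [15] and from entrywise approximation [16].

**Proof of Theorem 2(a).** If $L^{d-1}\ge N$, take $\tilde A=A$. Assume from now on that $L^{d-1}<N$. Put
$$m=L^{(d-1)/d}\in[1,n),\qquad p=\lceil L\rceil+C_0,$$
where the integer $C_0\ge d+1$ is large. Then $m\le p$ and $D_p\asymp m^d=L^{d-1}$. The constants in the error estimates below do not depend on $C_0$.

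**Case (i): well-separated boxes.** Cut $B_1$ into at most $C$ pieces of diameter at most $n/16$. On each piece use $G_p^o$, with $o$ a point of the piece. By (4) and (1), the entrywise error is at most $Cn^{2-d}4^{-p}<n^{2-d}e^{-L}<\eta$. The rank is at most $CD_p$, so
$$\boxed{\tau\le CL^{d-1}.}$$

For the other cases write $z=(z',z'')\in\mathbb R^k\times\mathbb R^{d-k}$. Keep unchanged the columns whose sources satisfy $|z''|_\infty<m$. There are at most $n^k(m+1)^{d-k}$ of them. The rest of $B_1$ is the union of the layers
$$Z_j=\{z\in B_1:\ t_j\le|z''|_\infty<2t_j\},\qquad t_j=2^jm\le n,\quad j\ge0.$$

Cut $Z_j$ into pieces by a grid of cubes of diameter $t_j/16$. There are at most $C(n/t_j)^k$ pieces, and each holds at most $Ct_j^d$ sources. In each piece $P$ fix a point $o_P$ and use the expansion about $o_P$ of an order $p_j$ chosen below. Every target $w$ satisfies $|w-o_P|\ge t_j$. So (4) gives, for $z\in P$,
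$$|G(w,z)-G^{o_P}_{p_j}(w,z)|\le C\,t_j^{2-d}\,4^{-p_j}\Big(\frac{t_j}{|w-o_P|}\Big)^{p_j}.\tag{5}$$

**Case (ii): vertex-sharing boxes.** For $j<2L$ take $p_j=p$. The error (5) is at most $C4^{-p}<e^{-L}<\eta$. For $j\ge2L$ the entries themselves are at most $t_j^{2-d}\le4^{-L}<\eta$, and we replace them by zero. The resulting rank is at most
$$(m+1)^d+CD_p\min\{2L+1,\ 1+\log_2(n/m)\}.$$
Since $(n/m)^d=N/L^{d-1}>1$, we obtain
$$\boxed{\tau\le CL^{d-1}\min\{L,\ \log(1+N/L^{d-1})\}.}$$

**Case (iii): boxes sharing a face of dimension $k\ge1$.** Take $p_j=p+2j$, call the resulting matrix $A_0$, and put $E=A-A_0$. Because $k\ge1$,
$$\operatorname{rank}A_0\le n^k(m+1)^{d-k}+C\sum_{j\ge0}\Big(\frac n{2^jm}\Big)^k(p+2j)^{d-1}\le Cn^km^{d-k}.\tag{6}$$

Fix a target $w$ and a layer $Z_j$. For each $i\ge0$, at most $C2^{ik}$ pieces of this layer satisfy $|w-o_P|\le2^{i+1}t_j$. Since $p_j\ge k+1$, it follows that $\sum_P(t_j/|w-o_P|)^{p_j}\le C$. By (5), the absolute sum of the row of $E$ belonging to $w$ is at most
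$$C\sum_{j\ge0}t_j^d\,t_j^{2-d}\,4^{-p-2j}\le Cm^24^{-p}\le Ce^{-p}.\tag{7}$$

Now let $\tilde A=A_0+EW$, with $W$ from Lemma 2. Then $A-\tilde A=E(I-W)$. By (7) and (1), its entries have modulus at most
$$Ce^{-p}n^{-k/2}<e^{-L}n^{-k/2}<\eta.$$
The correction $EW$ adds at most $4n^k$ to the rank (6). Therefore
$$\boxed{\tau\le CN^{k/d}L^{(d-1)(d-k)/d}.}$$
This completes the proof. ∎

## 4 Rank growth of different interactions: lower bounds

We first show that two separated quasi-uniform clusters of about $p^{d-1}$ points interact through about $p^{d-1}$ singular values of size at least $e^{-Cp}$. We then place many such pairs along the shared face and decouple them. Throughout this section, $\Omega=[-1,1]^d$.

### 4.1 Sampling of harmonic polynomials

A general polynomial of degree less than $p$ has about $p^d$ coefficients, so a sampling inequality for all polynomials would need too many points. The next lemma shows that about $p^{d-1}$ points control harmonic polynomials on a subspace of small relative codimension.

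Sampling inequalities for spherical harmonics and for Gaussian-weighted holomorphic polynomials are studied in [17, 18]. The proof below uses two classical ideas. One is averaging over translations and dilations on the Fourier side, as in discrepancy theory [19]. The other is counting eigenvalues through a Frobenius norm, as in Landau's work [20].

**Lemma 3 (Sampling).** *There is a constant $C_1$ with the following property. Let $y_1,\dots,y_{s^d}$ be quasi-uniform in $\Omega$, and let $p\ge1$ satisfy $D_p\le s^d$. Then $\mathcal H_p$ has a subspace $\mathcal V$ such that*
$$\operatorname{codim}\mathcal V\le C_1D_p\Big(\frac{D_p}{s^d}\Big)^{2/d},\qquad \sup_\Omega|u|\le e^{C_1p}\max_j|u(y_j)|\quad\text{for all }u\in\mathcal V.$$

*Proof.* Write $D=D_p$, $\gamma=4dp$ and $g(x)=e^{-\gamma|x|^2}$. Normalise the polynomials $Y_{\ell,m}$ with $\ell<p$ in $L^2(g\,dx)$. This gives an orthonormal basis $e_1,\dots,e_D$ of $\mathcal H_p$. Put $F_{\alpha\beta}=e_\alpha e_\beta\, g$. We use the convention $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$.

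*Step 1: the functions $F_{\alpha\beta}$.* Let $\rho=\sum_\alpha F_{\alpha\alpha}$, so that $\int\rho=D$. By (2) and integration in polar coordinates,
$$\rho(x)=\frac{2\gamma^{d/2}}{|\mathbb S|}\sum_{\ell<p}\frac{a_\ell\,\ell!}{\Gamma(\ell+d/2)}\cdot\frac{(\gamma|x|^2)^\ell}{\ell!}e^{-\gamma|x|^2}\le C\gamma^{d/2}p^{d/2-1}\le CD.\tag{8}$$

Let $\Phi=\sum_{\alpha,\beta}|\hat F_{\alpha\beta}|^2$. Rotations act on the basis by orthogonal matrices, so $\Phi$ is radial. Moreover,
$$\Phi\le D,\qquad\int\Phi=(2\pi)^d\int\rho^2\le CD^2.\tag{9}$$
The first bound is Bessel's inequality in $L^2(g\,dx)$, applied to each function $e^{-i\xi\cdot x}e_\alpha(x)$. The second follows from Plancherel's theorem and (8).

*Step 2: the quadrature error.* Let $O_j$ be the cell of $y_j$, and define
$$\mu=\sum_j|O_j|\,\delta_{y_j}-1_\Omega\,dx,\qquad \mathcal I(r)=\int_{|\xi|\le r}|\hat\mu(\xi)|^2\,d\xi .$$
We claim that
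$$\mathcal I(r)\le C\big((r/s)^2+(r/s)^d\big)\qquad(r>0).\tag{10}$$

Fix a smooth $\psi\ge0$ of integral one, supported in $|x|\le1/2$, and put $\psi_r(x)=r^d\psi(rx)$. Then $|\hat\psi_r(\xi)|\ge1/2$ for $|\xi|\le r$. Hence
$$\mathcal I(r)\le C\|\mu*\psi_r\|_{L^2}^2\le C\|\mu*\psi_r\|_{L^1}\|\mu*\psi_r\|_{L^\infty},$$
where
$$\mu*\psi_r(x)=\sum_j\int_{O_j}\big(\psi_r(x-y_j)-\psi_r(x-y)\big)\,dy .$$
Only cells within distance $1/(2r)$ of $x$ contribute to this sum.

If $r\le s$, these cells have total volume at most $Cr^{-d}$, and the integrand has modulus at most $Cr^{d+1}/s$. So the $L^\infty$ norm is at most $Cr/s$. The $L^1$ norm is at most $Cs^{-1}\|\nabla\psi_r\|_{L^1}\le Cr/s$.

If $r\ge s$, at most $C$ cells contribute, so the $L^\infty$ norm is at most $C(r/s)^d$. The $L^1$ norm is at most $2^{d+1}$. This proves (10).

*Step 3: averaging.* For $a\in\mathbb R^d$ and $\lambda\in[1,2]$, define symmetric $D\times D$ matrices by
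$$\mathsf S_{\alpha\beta}=\sum_j|O_j|\,\lambda^dF_{\alpha\beta}(\lambda(y_j-a)),\qquad \mathsf T_{\alpha\beta}=\int_\Omega\lambda^dF_{\alpha\beta}(\lambda(x-a))\,dx .$$
As a function of $a$, each entry of $\mathsf S-\mathsf T$ is a convolution with $\mu$. Plancherel's theorem and a change of variables give
$$\int_1^2\!\!\int_{\mathbb R^d}\|\mathsf S-\mathsf T\|_F^2\,da\,d\lambda=(2\pi)^{-d}\int_{\mathbb R^d}\Phi(\xi)\int_1^2|\hat\mu(\lambda\xi)|^2\lambda^d\,d\lambda\,d\xi .$$

Put $r_0=D^{1/d}\le s$. By (9) and (10), the region $|\xi|\le r_0$ contributes at most $D\,\mathcal I(2r_0)\le CD(r_0/s)^2$.

In the region $|\xi|>r_0$ we may replace the inner integral by its mean over the sphere $|\xi|=r$, because $\Phi$ is radial. By polar coordinates and (10), this mean is at most
$$Cr^{-d}\mathcal I(2r)\le C(r^{2-d}s^{-2}+s^{-d})\le Cr_0^{2-d}s^{-2}.$$
By (9), this region contributes at most $CD^2r_0^{2-d}s^{-2}=CD(r_0/s)^2$.

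We can therefore fix $a$ with $|a|\le1/2$ and $\lambda\in[1,2]$ such that
$$\|\mathsf S-\mathsf T\|_F^2\le CD(D/s^d)^{2/d}.\tag{11}$$

*Step 4: the subspace.* The set $\lambda(\Omega-a)$ contains the ball $|x|\le1/2$. So $\mathsf T$ dominates, as a quadratic form, the matrix $\big(\int_{|x|\le1/2}F_{\alpha\beta}\big)$. This matrix is diagonal, by orthogonality on spheres. If $e_\alpha$ has degree $\ell$, then $F_{\alpha\alpha}$ is a probability density with
$$\int|x|^2F_{\alpha\alpha}=\frac{\ell+d/2}{\gamma}\le\frac18.$$
By Markov's inequality the diagonal entries are at least $1/2$. Thus $\mathsf T\succeq\frac12I$.

At most $16\|\mathsf S-\mathsf T\|_F^2$ eigenvalues of $\mathsf S-\mathsf T$ exceed $1/4$ in modulus. Let $\mathcal V$ consist of the polynomials $u(x)=\sum_\alpha \zeta_\alpha e_\alpha(\lambda(x-a))$ with $\zeta$ in the span of the remaining eigenvectors. By (11), $\mathcal V$ has the stated codimension. For $u\in\mathcal V$,
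$$\tfrac14|\zeta|^2\le\zeta^T\mathsf S\zeta\le4^d\max_j|u(y_j)|^2 .$$
For $x\in\Omega$, the Cauchy–Schwarz inequality and (8) give
$$u(x)^2\le|\zeta|^2\,\frac{\rho(\lambda(x-a))}{g(\lambda(x-a))}\le e^{Cp}|\zeta|^2.$$
The last two displays prove the lemma. ∎

### 4.2 Interaction of two clusters

For a finite real signed measure $\nu$, let $\|\nu\|$ be its total variation and let $G\nu(x)=\int G(x,y)\,d\nu(y)$. For disjoint compact sets $X,Y$, we write $\mathcal P(X,Y;r,t)$ if there is an $r$-dimensional space of such measures on $Y$ in which every $\nu$ satisfies
$$\sup_X|G\nu|\ge e^{-t}\|\nu\|.$$

Fix a constant $R_0\ge4\sqrt d$ so large that, with the constant $C$ of Lemma 1,
$$C(2\sqrt d/R_0)^{p}\le\tfrac14e^{-(C_1+1)p}\qquad\text{for all }p\ge1.\tag{12}$$
Below, $b$ denotes any vector with
$$4R_0\le|b|\le6\sqrt d\,R_0.\tag{13}$$

**Lemma 4.** *Let $p\ge1$ be an integer.*

1. *$\mathcal P(\Omega,\Omega+b;D_p,Cp)$ holds.*
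2. *$\mathcal P(X,Y;r,t)$ implies $\mathcal P(Y,X;r,t+\log r)$.*
3. *Let $X$ be quasi-uniform in $\Omega$ with $s^d\ge D_p$ points, and let $\operatorname{dist}(0,Y)\ge2R_0$. Then $\mathcal P(\Omega,Y;r,p)$ implies $\mathcal P(X,Y;r',(C_1+2)p)$ for some $r'\ge r-C_1D_p(D_p/s^d)^{2/d}$.*

*Proof.* (1) Let $f=\sum_{\ell<p}f_\ell\in\mathcal H_p$, with $f_\ell$ homogeneous of degree $\ell$. On the sphere $b+\mathbb S\subset\Omega+b$, let $\nu$ have density $\sum_\ell\frac{2\ell+d-2}{d-2}f_\ell(y-b)$ with respect to the normalised surface measure. These measures form a space of dimension $D_p$. By orthogonality,
$$\|\nu\|\le2p\|f\|_{L^2(\omega)}\le2p\sup_{\mathbb S}|f|.$$

By (3), for $x\in\Omega$,
$$G\nu(x)=|x-b|^{2-d-2p}\tilde f(x),\qquad \tilde f(x)=\sum_{\ell<p}f_\ell(x-b)\,|x-b|^{2(p-\ell)}.$$
The polynomial $\tilde f$ has degree at most $2p$ and equals $f(\cdot-b)$ on $b+\mathbb S$.

By the extremal property of Chebyshev polynomials, a univariate polynomial of degree at most $2p$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^{2p}$ for $|t|\ge1$. Applying this on lines through the origin gives
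$$\sup_{\mathbb S}|f|\le(2|b|+2)^{2p}\sup_\Omega|\tilde f|\le e^{Cp}\sup_\Omega|G\nu|.$$

(2) We use the standard construction of an Auerbach basis. The potentials of the given measures form an $r$-dimensional space of continuous functions on $X$. Choose $x_1,\dots,x_r\in X$ to maximise the modulus of the evaluation determinant of a basis. By Cramer's rule, the space contains potentials $G\nu_i$ with $G\nu_i(x_j)=\delta_{ij}$ and $\sup_X|G\nu_i|\le1$. Hence $\|\nu_i\|\le e^t$.

For $\mu=\sum_j\zeta_j\delta_{x_j}$, the symmetry of $G$ gives
$$|\zeta_i|=\Big|\int G\nu_i\,d\mu\Big|=\Big|\int G\mu\,d\nu_i\Big|\le e^t\sup_Y|G\mu|.$$
Summing over $i$ gives $\|\mu\|\le re^t\sup_Y|G\mu|$.

(3) Let $\nu$ lie in the given space, with $\|\nu\|=1$. Then $u=G\nu$ is harmonic near the ball $|x|\le R_0$ and bounded by $1$ on it. By Lemma 1 and (12), its Taylor polynomial at $0$ satisfies
$$\sup_\Omega|u-T_pu|\le\tfrac14e^{-(C_1+1)p}.$$
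In particular, $\sup_\Omega|T_pu|\ge\frac34e^{-p}$.

Impose the linear condition $T_pu\in\mathcal V$, with $\mathcal V$ from Lemma 3. This lowers the dimension by at most $\operatorname{codim}\mathcal V$. Under this condition,
$$\max_X|u|\ge\big(\tfrac34-\tfrac14\big)e^{-(C_1+1)p}\ge e^{-(C_1+2)p}.\qquad∎$$

For finite sets $X,Y$, let $G(X,Y)$ denote their kernel matrix. A vector $\zeta\in\mathbb R^X$ *annihilates* $\mathcal H_p$ if $\sum_{x\in X}\zeta_xu(x)=0$ for all $u\in\mathcal H_p$.

**Lemma 5 (Two clusters).** *There are constants $C_2,C_3\ge1$ with the following property. Let $p\ge1$ be an integer and put*
$$s=\lceil C_2\,p^{(d-1)/d}\rceil.\tag{14}$$
*Let $X$ and $Y$ be quasi-uniform sets of $s^d$ distinct points in $\Omega$ and $\Omega+b$, respectively. Then there are $U,V\in\mathbb R^{s^d\times D_p}$, with orthonormal columns that annihilate $\mathcal H_p$ on $X$ and $Y$ respectively, such that*
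$$\sigma_{D_p}\big(U^TG(X,Y)V\big)\ge e^{-C_3p}.$$

*Proof.* Apply Lemma 4(1) at an order $p'\le Cp$ with $D_{p'}\ge5D_p$. Then apply parts (3), (2) and (3) in turn, the last after a translation by $b$:
$$\begin{aligned}\mathcal P(\Omega,\Omega+b;5D_p,p_1)&\ \Longrightarrow\ \mathcal P(X,\Omega+b;4D_p,(C_1+2)p_1)\\&\ \Longrightarrow\ \mathcal P(\Omega+b,X;4D_p,p_2)\\&\ \Longrightarrow\ \mathcal P(Y,X;3D_p,(C_1+2)p_2).\end{aligned}$$
Here $p_1,p_2\le Cp$ are positive integers that do not depend on $s$. The first and third implications require
$$D_{p_i}\le s^d\quad\text{and}\quad C_1D_{p_i}(D_{p_i}/s^d)^{2/d}\le D_p\qquad(i=1,2).$$
Since $D_{p_i}\le CD_p$ and $s^d\ge C_2^dp^{d-1}$, both hold when $C_2$ is large.

Thus, with $K_0=G(X,Y)$, there is a subspace of dimension $3D_p$ on which
$$|K_0^T\zeta|_2\ge|K_0^T\zeta|_\infty\ge e^{-C_3p}|\zeta|_1\ge e^{-C_3p}|\zeta|_2 .$$
So $\sigma_{3D_p}(K_0)\ge e^{-C_3p}$.

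Let $\Pi_X$ and $\Pi_Y$ be the orthogonal projectors onto the vectors that annihilate $\mathcal H_p$. The matrix $K_0-\Pi_XK_0\Pi_Y$ has rank at most $2D_p$. By Weyl's inequality, $\sigma_{D_p}(\Pi_XK_0\Pi_Y)\ge\sigma_{3D_p}(K_0)$. Take for $U$ and $V$ the leading $D_p$ left and right singular vectors of $\Pi_XK_0\Pi_Y$. ∎

### 4.3 Interaction of many clusters

The annihilation property makes different pairs of clusters interact only weakly, so their ranks add up.

**Lemma 6 (Many clusters).** *There are constants $\theta,C_4>0$ with the following property. Suppose the targets fill $B_2$. Let $p\ge d$, let $s$ be given by (14), and let $b$ satisfy (13). For $i=1,\dots,K$ let $t_i\ge2s$, and suppose that the cubes*
$$\Omega_i=o_i+t_i\Omega\subset B_2,\qquad\Omega_i'=\Omega_i+t_ib\subset B_1$$
*are pairwise disjoint. For $i\ne j$ put $\Delta_{ij}=\operatorname{dist}(\Omega_i,\Omega_j')$ and $\theta_{ij}=\min(t_i,t_j)/\Delta_{ij}$. Assume that*
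$$\Delta_{ij}\ge\max(t_i,t_j)\quad(i\ne j),\qquad\sum_{j\ne i}(\theta_{ij}^d+\theta_{ji}^d)\le\theta^d\quad\text{for every } i,\tag{15}$$
$$\eta\sqrt K\,\max_it_i^{d-2}\le e^{-C_4p}.\tag{16}$$
*Then $\tau>KD_p/2$.*

*Proof.* Divide each cube into $s^d$ equal subcubes. Their side is at least $4$, so each contains a unit cell of $B_1$ or $B_2$ in its interior. Choose one particle from the interior of each subcube. This gives quasi-uniform sets of targets $X_i\subset\Omega_i$ and of sources $Y_i\subset\Omega_i'$.

Apply Lemma 5 to each pair, after a translation and a dilation, to obtain $U_i$ and $V_i$. Let $H$ be the square matrix of order $KD_p$ with blocks
$$H_{ij}=(t_it_j)^{(d-2)/2}\,U_i^TG(X_i,Y_j)V_j .$$
By the homogeneity of $G$, all singular values of the diagonal blocks are at least $e^{-C_3p}$.

For $i\ne j$, expand $G$ in the variable that ranges over the smaller of $\Omega_i$ and $\Omega_j'$, about the centre of that cube. If $\theta\le1/(8\sqrt d)$, then (4) applies with $r=\sqrt d\min(t_i,t_j)$. The Taylor polynomial is annihilated by $U_i$ or by $V_j$. The remainder is an $s^d\times s^d$ matrix with entries of modulus at most $C\Delta_{ij}^{2-d}(4\sqrt d\,\theta_{ij})^p$. Since $t_it_j\le\Delta_{ij}^2$,
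$$\|H_{ij}\|_2\le Cs^d(4\sqrt d\,\theta_{ij})^p .$$

As $p\ge d$, condition (15) gives $\sum_{j\ne i}(\theta_{ij}^p+\theta_{ji}^p)\le\theta^p$. Apply Schur's test to the matrix of block norms. It shows that the off-diagonal part of $H$ has norm at most $Cs^d(4\sqrt d\,\theta)^p$. Since $s^d\le e^{Cp}$, we can fix $\theta$ so small that this is at most $\frac12e^{-C_3p}$ for every $p$. Hence
$$\sigma_{KD_p}(H)\ge\tfrac12e^{-C_3p}.\tag{17}$$

Suppose that $\tilde A$ has rank at most $KD_p/2$ and entrywise error below $\eta$. Form $\tilde H$ from $\tilde A$ in the same way as $H$ is formed from $A$. This amounts to multiplying by fixed matrices on the left and right, so $\operatorname{rank}\tilde H\le KD_p/2$. The Eckart–Young theorem with (17) gives the first inequality below, and the entrywise bound gives the second:
$$\tfrac12e^{-C_3p}\sqrt{KD_p/2}\ \le\ \|H-\tilde H\|_F\ \le\ Ks^d\,\eta\,\max_it_i^{d-2}.$$
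For $C_4$ large, this contradicts (16). ∎

### 4.4 Proof of Theorem 2(b)

Put $\beta=2R_0$. We choose, in this order, a large constant $\Lambda\ge\beta+1$, a small constant $c_0>0$ and a large constant $L_0\ge\max\{2,d/c_0\}$. Define
$$L_*=\min\{L,\ N^{1/(d-1)}\},\qquad p=\lfloor c_0L_*\rfloor.$$
Since $L\ge2$, we have $e^L-e\ge e^{L/2}$. So (1) gives
$$\eta n^{d-2}\le e^{-L/2}\ \text{ for well-separated boxes},\qquad\eta n^{k/2}\le e^{-L/2}\ \text{ for neighbours}.\tag{18}$$

Suppose first that $p<d$. Then $L_*<d/c_0\le L$, so $N<(d/c_0)^{d-1}$ is bounded. Every entry of $A$ is at least $(4\sqrt d\,n)^{2-d}$. By (18), this exceeds $\eta$ when $L_0$ is large. Thus $\tau\ge1\ge c\mathcal R$.

Now let $p\ge d$, and let $s$ be given by (14). For $c_0$ small,
$$4\Lambda s\le L_*^{(d-1)/d}\le n,\qquad p\asymp L_*,\qquad s^d\asymp D_p\asymp L_*^{d-1}.\tag{19}$$
In each case below, the left side of (16) is at most $e^{-L/2+Cp}$, with $C$ independent of $c_0$. Since $p\le c_0L$, condition (16) then holds for $c_0$ small.

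**Case (i): well-separated boxes.** Take $K=1$, $t_1=n/\beta$ and $b=-\beta v$, with $\Omega_1$ concentric with $B_2$. Then $\Omega_1'$ is concentric with $B_1$. We have $t_1\ge2s$ by (19), and (13) holds because $2\le|v|_\infty\le3$. Condition (15) is empty, and $\eta t_1^{d-2}\le e^{-L/2}$ by (18). Lemma 6 gives
$$\boxed{\tau\ge cL_*^{d-1}=c\mathcal R.}$$

For neighbours, let $\mathbf e$ be the vector whose first $k$ coordinates are $0$ and whose other coordinates are $1$. Take $b=2\beta\mathbf e$, which satisfies (13).

**Case (ii): vertex-sharing boxes.** We place the clusters at geometrically increasing distances from the vertex:
$$K=\min\big\{p,\ \lfloor\log_\Lambda(n/(2s))\rfloor\big\},\qquad t_i=2s\Lambda^{i-1},\qquad o_i=-\beta t_i\mathbf e .$$
By (19), $K\ge1$. We have $\Omega_i'=-\Omega_i=[(\beta-1)t_i,(\beta+1)t_i]^d$. These cubes are disjoint, and they lie in their boxes because $(\beta+1)t_K\le2s\Lambda^K\le n$.

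Also $\Delta_{ij}\ge(\beta-1)(t_i+t_j)\ge\max(t_i,t_j)$, so $\theta_{ij}\le\Lambda^{-|i-j|}$. Hence (15) holds for $\Lambda$ large. Since $K\le p$, we have $\sqrt K\,t_K^{d-2}\le e^{Cp}$, and (18) gives (16).

By (19), $n/(2s)\ge2\Lambda(N/L_*^{d-1})^{1/d}$. Therefore $K\ge c\min\{L_*,\log(1+N/L_*^{d-1})\}$, and Lemma 6 gives
$$\boxed{\tau\ge cL_*^{d-1}\min\{L_*,\ \log(1+N/L_*^{d-1})\}.}$$
The right side equals $c\mathcal R$ if $L_*=L$. Otherwise it equals $cN\log2$, and $\mathcal R\le N$.

**Case (iii): boxes sharing a face of dimension $k\ge1$.** We place equal clusters on a lattice along the face. Let $t=2s$ and $J=\lfloor n/(2\Lambda t)\rfloor$, so that $J\ge1$ by (19). For $i\in\{1,\dots,J\}^k$ put
$$t_i=t,\qquad o_i=(\Lambda t\,i,\,0)-\beta t\,\mathbf e .$$
This gives $K=J^k\asymp(n/s)^k$ pairs of disjoint cubes. They lie in their boxes because $(\beta+1)t\le J\Lambda t\le n/2$.

For $i\ne j$,
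$$\Delta_{ij}\ge(\Lambda|i-j|_\infty-2)\,t\ge\tfrac12\Lambda t\,|i-j|_\infty .$$
The series $\sum_{j\in\mathbb Z^k\setminus\{0\}}|j|_\infty^{-d}$ converges since $k<d$. So (15) holds for $\Lambda$ large. Since $K\le n^k$, (18) gives $\eta\sqrt K\,t^{d-2}\le e^{-L/2+Cp}$, and (16) follows. Lemma 6 and (19) give
$$\boxed{\tau\ge c\,n^ks^{d-k}\ge c\,N^{k/d}L_*^{(d-1)(d-k)/d}=c\mathcal R.}$$
This completes the proof of Theorem 2, and with it that of Theorem 1. ∎

## 5 Inferences

We return to boxes of side $l$. The decay of the singular values of neighbour interactions is examined numerically in [6]. For edges and faces, the preceding proofs determine its order.

**Corollary 1 (Singular values).** *Let the boxes share a face of dimension $k\ge1$, and let both the sources and the targets be quasi-uniform, with $M=N$. For every real $L$ larger than a constant depending only on $d$,*
$$\#\{j:\ \sigma_j(A)>(n/l)^{d-2}e^{-L}\}\asymp\min\{N,\ N^{k/d}L^{(d-1)(d-k)/d}\}.$$

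*Proof.* Rescale to unit cells, so that the threshold is $e^{-L}$.

For the upper bound we may assume $L^{d-1}<N$. Take $A_0$ and $E$ from Case (iii) of Section 3. The targets are quasi-uniform, $|w-o_P|\ge t_j\ge1$ and $p_j\ge d+1$, so $\sum_w(t_j/|w-o_P|)^{p_j}\le Ct_j^d$. By (5), the absolute column sums of $E$ therefore also obey the bound (7). Schur's test gives $\|E\|_2\le Ce^{-p}\le e^{-L}$, and (6) bounds the count.

For the lower bound take $p$ as in Section 4.4. If $p<d$, then $N$ is bounded and $\sigma_1(A)\ge(4\sqrt d\,n)^{2-d}>e^{-L}$. Otherwise use the clusters of Case (iii) there. The matrix $t^{2-d}H$ has the form $U^TAV$, where $U$ and $V$ have orthonormal columns. Estimate (17) does not use (16), and for $c_0$ small it gives
$$\sigma_{KD_p}(A)\ge\tfrac12(2s)^{2-d}e^{-C_3p}>e^{-L}.$$
The number $KD_p$ has the required order. ∎

**Corollary 2 (HODLR3D and HODLR).** *Let $d=3$ and let $n\ge2$ be a power of two. Consider a cube of side $2l$ with one particle in the interior of each of its $8N$ cells, subdivided by a balanced octree whose leaves hold a bounded number of particles. Require entrywise error below $\epsilon/Q$, with $l\epsilon/Q$ fixed and sufficiently small. Then, as $N\to\infty$:*

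1. *The least possible maximum rank in a HODLR3D representation is $\Theta(\log^3N)$.*
2. *For HODLR, which stores each interaction between distinct siblings as a product of two dense factors, the least possible storage is $\Theta(N^{5/3})$.*

*Proof.* Both lower bounds follow from Theorem 1(b), applied to the eight children of the root.

A box $j$ levels below these children has side $2^{-j}l$ and holds $N_j=8^{-j}N$ particles. Its interactions have $L=\mathcal O(1+j+\log N_j)=\mathcal O(\log N)$, so Theorem 1(a) gives the first upper bound. It also bounds every rank on that level by $\mathcal O((1+j)^3N_j^{2/3})$. The level therefore needs storage $\mathcal O((1+j)^34^{-j}N^{5/3})$, which is summable in $j$. The dense leaf blocks add $\mathcal O(N)$. ∎

## 6 Conclusions

For the Laplace kernel in dimension $d\ge3$, with quasi-uniform sources and targets and a small entrywise tolerance, we have found the order of the rank of every neighbour and interaction-list block, jointly in $N$ and $\epsilon$. The fractional exponents come from one length scale. An expansion of order $L$ has about $L^{d-1}$ terms, so it saves nothing on clusters fewer than about $L^{(d-1)/d}$ cells wide. The lower bounds show that no other low-rank approximation does better, up to a constant factor.

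The constants have not been optimised, and the theorems concern optimal ranks, not the ranks returned by a particular compression routine. The proofs use harmonicity. They therefore leave open the sharp ranks for other kernels considered in [6], such as $1/r^4$.

## References

1. J. Barnes, P. Hut: A hierarchical $O(N\log N)$ force-calculation algorithm. Nature 324, 446–449 (1986).
2. L. Greengard: The Rapid Evaluation of Potential Fields in Particle Systems. MIT Press (1988).
3. W. Hackbusch: A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I. Computing 62, 89–108 (1999).
4. W. Hackbusch, B. N. Khoromskij, R. Kriemann: Hierarchical matrices based on a weak admissibility criterion. Computing 73, 207–243 (2004).
5. S. Ambikasaran, E. Darve: An $\mathcal O(N\log N)$ fast direct solver for partial hierarchically semi-separable matrices. J. Sci. Comput. 57, 477–501 (2013).
6. V. A. Kandappan, V. Gujjula, S. Ambikasaran: HODLR3D: Hierarchical matrices for $N$-body problems in three dimensions. arXiv:2307.16303 (2023).
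7. R. Khan, V. A. Kandappan, S. Ambikasaran: HODLR$d$D: A new black-box fast algorithm for $N$-body problems in $d$-dimensions with guaranteed error bounds. arXiv:2209.05819.
8. S. Singh, S. Ambikasaran: Rank of matrices arising out of singular kernel functions. arXiv:2510.14920 (2025).
9. R. Khan, S. Ambikasaran: New hierarchical matrices for fast kernel matrix-vector products with applications to Gaussian processes and kernel ridge regression. arXiv:2610.40195 (2026).
10. B. Engquist, H. Zhao: Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit. Comm. Pure Appl. Math. 71 (2018).
11. E. M. Stein, G. Weiss: Introduction to Fourier Analysis on Euclidean Spaces, Chapter IV. Princeton University Press (1971).
12. R. A. DeVore: Deterministic constructions of compressed sensing matrices. J. Complexity 23 (2007).
13. N. Alon: Perturbed identity matrices have high rank: proof and applications. Combin. Probab. Comput. 18 (2009).
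14. S. Sauter: Variable order panel clustering. Computing 64 (2000).
15. B. S. Kashin: Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977).
16. M. Udell, A. Townsend: Why are big data matrices approximately low rank? SIAM J. Math. Data Sci. 1 (2019).
17. J. Marzo: Marcinkiewicz–Zygmund inequalities and interpolation by spherical harmonics. arXiv:math/0611503 (2006).
18. K. Gröchenig, J. Ortega-Cerdà: Marcinkiewicz–Zygmund inequalities for polynomials in Fock space. arXiv:2109.11825 (2021).
19. J. Beck, W. W. L. Chen: Irregularities of Distribution. Cambridge University Press (1987).
20. H. J. Landau: Necessary density conditions for sampling and interpolation of certain entire functions. Acta Math. 117 (1967).
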